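# Stable pair-copula parametrisations of conditional independence models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pair-copula constructions are useful for non-Gaussian Bayesian Networks because their bivariate building blocks can be chosen without compatibility constraints. It is determined here which conditional independence models allow this. The setting is that of copula densities bounded away from zero and infinity, with pair-copulae that may depend on the values of the conditioning variables. A list of pair-copulae parametrises a model if every choice of them is realised by exactly one member of the model, and a stability bound holds. Neither a graph nor a product form is assumed. It is shown that, for an arbitrary set of conditional independence statements, every such parametrisation arises in the same way: the complete graph is built one edge at a time through chordal graphs, each edge receives a pair-copula, and some of these are set to independence. The density is then the product of its pair-copulae, and a separation criterion yields all statements valid throughout the model. A Markov network has such a parametrisation if and only if its graph is chordal. A Lauritzen–Wermuth–Frydenberg chain graph model has one if and only if it is a Bayesian Network model. These last two results also hold for simplified pair-copulae, without the stability bound.

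*Keywords:* Bayesian Networks, pair-copula constructions, conditional independence, chordal graph, chain graph, variation independence

## 1. Introduction

Bayesian Networks (BNs) and other graphical models describe a distribution through conditional independence statements. To use them with continuous non-Gaussian data, one needs parameters for the dependence that the statements leave open. Pair-copula constructions (PCCs) supply such parameters (Joe, 1996; Bedford and Cooke, 2002; Aas et al., 2009). Their main attraction is that any choice of bivariate copulae gives a valid joint distribution.

Hobæk Haff et al. (2016) exploit this freedom to learn BNs from truncated and pruned regular vines (R-vines). They show that only a subclass of the chordal graphs can be reached, and argue empirically that the price is worth paying. The subclass is studied by Kurowicka and Cooke (2006), and Zhu and Kurowicka (2022) identify it with the strongly chordal graphs. Pair-copula BNs (Kurowicka and Cooke, 2005; Bauer et al., 2012) cover all directed acyclic graphs, but may require numerical integration. Derumigny et al. (2025) determine when this can be avoided.

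Each of these works starts from a construction and examines the models it reaches. This leaves open whether the restriction to chordal graphs is a feature of the known constructions, or of freely chosen pair-copulae as such. We therefore start from an arbitrary conditional independence model, and ask whether *any* list of pair-copulae parametrises it. The difficulty is that the statements may overlap in complicated ways. The density may also be determined only implicitly, as when a Markov network is fitted to given margins.

The closest results concern margins and contingency tables. Vorob'ev (1962) characterises the families of margins for which consistency guarantees a joint distribution. Bergsma and Rudas (2002) show that a complete hierarchical marginal log-linear parametrisation is variation independent exactly when its margins are ordered decomposable. Evans and Richardson (2013) settle variation independence for one particular parametrisation of mixed graph models. The idea of forcing a contradiction by strong dependence around a cycle comes from this literature. The use of parity functions to exhibit dependence goes back at least to Geiger and Pearl (1990).

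Our main result, Theorem 1, classifies all stable pair-copula parametrisations of all conditional independence models, for densities bounded away from zero and infinity and without the simplifying assumption. Its constructive half combines the coupling step of Joe (1996) and Bedford and Cooke (2002) with the edge-by-edge completion of chordal graphs (Grone et al., 1984; Frydenberg and Lauritzen, 1989). The new part is that nothing else is possible. Theorem 2 treats Markov networks and chain graphs under weaker assumptions, which include the simplified setting of Hobæk Haff et al. (2016).

Section 2 formulates the problem, and Section 3 relates lists of pair-copulae to chordal graphs. The classification is proved in Section 4 and applied to graphical models in Section 5. Section 6 discusses its limits.

## 2. Pair-copula constructions and conditional independence models

Let $V=\{1,\dots,d\}$. The univariate margins play no role, so we take them to be uniform. Let $\mathcal P$ be the set of copula densities $f$ on $[0,1]^V$ with $\|\log f\|_\infty<\infty$. Functions that agree almost everywhere are identified. The margin of $f$ on $A\subseteq V$ is denoted $f_A$, and $iS$ stands for $\{i\}\cup S$.

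A *slot* $t=(i,j|S)$ consists of a conditioned pair $\{i,j\}$ and a conditioning set $S\subseteq V\setminus\{i,j\}$. Its constraint set is $K_t=\{i,j\}\cup S$. The *pair-copula* $c_t$ of $f$ in this slot is the conditional copula density defined by

$$
r_t:=\frac{f_{K_t}\,f_S}{f_{iS}\,f_{jS}}=c_t\big(F_{i|S},F_{j|S}\mid \boldsymbol x_S\big), \tag{1}
$$

where $F_{i|S}=F(x_i|\boldsymbol x_S)$. A *list* is a finite family of slots, with repetitions allowed. We write $L+t$ and $L-t$ for the addition and deletion of an entry.

An *assignment* to a list gives each slot a measurable function $c_t(u,w|\boldsymbol x_S)$ that has a bounded logarithm and is a copula density in $(u,w)$. It is *simplified* if no $c_t$ depends on $\boldsymbol x_S$. A density *realises* the assignment if these functions are its pair-copulae.

The variables $X_i$ and $X_j$ are independent given $\boldsymbol X_S$ exactly when $c_t=1$, so a slot may also be read as a statement. For a list $M$, the *conditional independence model* is

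$$
\mathcal P(M)=\{f\in\mathcal P:\ c_m=1\text{ for all }m\in M\}.
$$

A statement about groups of variables is equivalent to a list of such elementary ones, so no generality is lost.

**Definition 1.** A list $T$ *parametrises* $\mathcal P(M)$ if the following hold.

- **(P1)** Every assignment to $T$ is realised by exactly one $f\in\mathcal P(M)$.
- **(P2)** There is a finite non-decreasing function $\omega$, with $\omega(x)\to0$ as $x\to0$, such that this $f$ satisfies $\|\log f\|_\infty\le\omega(\max_{t\in T}\|\log c_t\|_\infty)$.

Condition (P1) says that the pair-copulae are free and describe the whole model. Condition (P2) is the stability requirement. It holds with $\omega(x)=|T|x$ whenever the density is the product of its pair-copulae, as in the usual PCCs. We do not assume this product form, and denote the densities that have it by

$$
\mathcal Q(T)=\Big\{f\in\mathcal P:\ f=\prod_{t\in T}r_t\Big\}.
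$$

Two tools will be used repeatedly. First, say that $t=(i,j|S)$ *covers* a set $B$ if $\{i,j\}\subseteq B\subseteq K_t$. Let $b_1(x),b_2(x),\ldots\in\{\pm1\}$ encode the binary digits of $x$, and put

$$
h_B=1+\tfrac12\prod_{v\in B}b_1(x_v),\qquad |B|\ge2. \tag{2}
$$

By (1), the density $h_B$ has $r_t=h_B$ if $t$ covers $B$, and $r_t=1$ otherwise.

Second, let $E_v$ denote integration over $x_v$, and let $P_B=\prod_{v\in B}(I-E_v)\prod_{v\notin B}E_v$. These are the projections of the analysis of variance. They are bounded on $L^1$ and sum to the identity. Moreover, $P_B$ annihilates any function that does not depend on one of the variables in $B$.

## 3. From lists of pair-copulae to graphs

For a list $L$, let $G(L)$ be the graph on $V$ in which two variables are adjacent when some constraint set of $L$ contains both. A slot $t=(i,j|S)$ is *removable* from $L$ if every path from $i$ to $j$ in $G(L-t)$ meets $S$. The list is *reducible* if every non-empty sublist has a slot that is removable from it.

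A removable slot stays removable when other slots are deleted. Hence, reducibility can be tested in polynomial time, by deleting removable slots in any order and checking whether the list becomes empty.

A list $t_1,\dots,t_n$ is a *chordal sequence* for a graph $G$ if:

1. its conditioned pairs are the edges of $G$, each occurring once;
2. the graph $G_k$ formed by the first $k$ pairs is chordal, for every $k$;
3. the conditioning set of $t_k$ consists of the common neighbours of its pair in $G_{k-1}$.

The sequence is *full* if $G$ is complete. We use the following result (Frydenberg and Lauritzen, 1989; Lauritzen, 1996, Lemma 2.21): if $G'\subseteq G$ are chordal graphs on $V$, one can pass from $G'$ to $G$ through chordal graphs, adding one edge at a time.

When $t=(i,j|S)$ is removable from $L$, we let $V_1$ be the component of $i$ in $G(L-t)$ after deletion of $S$, and put $V_2=V\setminus(V_1\cup S)$. Then $j\in V_2$, and every constraint set of $L-t$ lies in $V_1\cup S$ or in $V_2\cup S$.

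**Proposition 1.** *A list is reducible if and only if it is a sublist of a full chordal sequence.*

*Proof.* Let $t_k=(i,j|S)$ belong to a chordal sequence. The set $S$ is complete in $G_{k-1}$, since two non-adjacent members would form a chordless cycle with $i$ and $j$. By induction, $G(t_1,\dots,t_k)=G_k$. A shortest path from $i$ to $j$ in $G_{k-1}$ avoiding $S$ would have at least three edges, and would give a chordless cycle in $G_k$. So no such path exists, and the last slot of any sublist is removable from it.

Conversely, we show by induction on $|L|$ that if $L$ is reducible and $G\supseteq G(L)$ is chordal, then some chordal sequence for $G$ contains $L$. For empty $L$, this is the quoted result. Otherwise, take a removable $t=(i,j|S)$, and obtain $G'$ from $G$ by deleting all edges between $V_1$ and $V_2$.

The graph $G'$ consists of two induced subgraphs of $G$, glued along the complete set $S$. The graph $G'+ij$ consists of the same two subgraphs, glued to the complete set $K_t$ along $iS$ and $jS$. Both graphs are therefore chordal. Further, $G'\supseteq G(L-t)$, and the common neighbours of $i$ and $j$ in $G'$ form $S$. Take a chordal sequence for $G'$ containing $L-t$, append $t$, and continue to $G$ by the quoted result. □

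**Proposition 2.** *If $L$ is reducible, every assignment to $L$ is realised by exactly one $f\in\mathcal Q(L)$.*

*Proof.* We use induction, the empty list giving $f=1$. Let $t=(i,j|S)$ be removable. Consider a positive density $g$ that is the product of a function of $\boldsymbol x_{V_1\cup S}$ and a function of $\boldsymbol x_{V_2\cup S}$. Using its conditional distribution functions, put

$$
f=g\cdot c_t\big(F^g_{i|S},F^g_{j|S}\mid\boldsymbol x_S\big). \tag{3}
$$

Under $g$, the variable $F^g_{j|S}$ is uniform given $\boldsymbol X_{V_1\cup S}$. Hence, $f$ and $g$ have the same margin on $V_1\cup S$, and likewise on $V_2\cup S$. They therefore share the pair-copulae and the factors $r_s$ for all $s\in L-t$. Since $g_{K_t}=g_{iS}g_{jS}/g_S$, the pair-copula of $f$ in $t$ is $c_t$. Choosing $g\in\mathcal Q(L-t)$ by induction proves existence.

For uniqueness, let $f\in\mathcal Q(L)$ realise the assignment, and put $g=f/r_t$. This function factorises as above, and $g_{K_t}=f_{iS}f_{jS}/f_S$. Thus $g$ is a density with the same margins as $f$ on $iS$ and $jS$, and (3) holds. By the preceding calculation, $g$ belongs to $\mathcal Q(L-t)$ and realises the remaining assignment. This determines $g$, and hence $f$. □

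**Proposition 3.** *If a full chordal sequence is split into two lists $T$ and $N$, then $\mathcal P(N)=\mathcal Q(T)$, and $T$ parametrises this model.*

*Proof.* We use Möbius inversion, as in the theory of imsets (Studený, 2005). For $f\in\mathcal P$, define functions $\phi_B$ by $\log f_A=\sum_{B\subseteq A}\phi_B$ for all $A$. Then $\phi_B=0$ for $|B|\le1$, and $\log r_t$ is the sum of $\phi_B$ over the sets covered by $t$. Each $B$ with $|B|\ge2$ is covered by exactly one slot of the sequence, namely the one that adds its last edge. Hence $f=\prod_{t\in T+N}r_t$, which gives $\mathcal P(N)\subseteq\mathcal Q(T)$.

Extend any assignment to $T$ by independence copulae on $N$. Proposition 2, applied to the whole sequence, realises it in $\mathcal P(N)$. Applied to $T$, it shows that this is the only realisation in $\mathcal Q(T)$. The two sets are thus equal and (P1) holds. The product form gives (P2). □

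## 4. Characterisation of the parametrisable models

**Theorem 1.** *Let $M$ and $T$ be arbitrary lists. The following are equivalent.*

*(a) $T$ parametrises $\mathcal P(M)$, that is, (P1) and (P2) hold.*

*(b) $T$ is reducible and $\mathcal P(M)=\mathcal Q(T)$.*

*(c) Some full chordal sequence consists of $T$ and a list $N$ with $\mathcal P(N)=\mathcal P(M)$.*

*In particular, a conditional independence model has a parametrisation satisfying (P1) and (P2) if and only if it can be defined by a reducible list of statements.*

The proof rests on two further propositions. A *circuit* is a list $U$ that is not reducible, although all its proper sublists are. It has at least two slots, and none of them is removable. An example is $(1,2|3)$, $(1,3|4)$, $(1,4|2)$. For $J\subseteq U$, let $\partial J$ be the set of variables that occur both in a constraint set of $J$ and in one of $U-J$.

**Proposition 4.** *Let $U$ be a circuit, let $t=(i,j|S)\in U$, and let $J\subseteq U-t$ be non-empty. If $\partial J\subseteq K_t$, then $J=U-t$ and $i,j\in\partial J$.*

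*Proof.* Some slot $s$ is removable from $U-J$. It is not removable from $U$, so a path in $G(U-s)$ joins its conditioned pair and avoids its conditioning set. Label each edge of the path by a slot of $U-s$ whose constraint set contains it. At least one label is in $J$. Every maximal stretch of edges labelled in $J$ has two distinct ends, both in $\partial J\subseteq K_t$.

If $s\ne t$, each stretch can be replaced by one edge inside $K_t$. This gives a path in $G(U-J-s)$, contrary to the choice of $s$. Hence $s=t$. The ends of a stretch then lie in $K_t\setminus S$, so they are $i$ and $j$. We have shown that $i,j\in\partial J$, that $t$ is removable from $U-J$, and that $t$ is not removable from $J+t$.

The list $J'=U-J-t$ also satisfies $\partial J'\subseteq K_t$. If it were non-empty, the same argument would show that $t$ is not removable from $J'+t=U-J$, a contradiction. □

**Proposition 5.** *If $T$ parametrises $\mathcal P(M)$, then $T$ is reducible, and so is $T+m$ for every $m\in M$.*

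*Proof.* Suppose not. Then there is a circuit $U$ consisting of entries of $T$ and at most one entry of $M$. Let $m$ be that entry if there is one, and any slot of $U$ otherwise. Put $U_0=U-m\subseteq T$ and $n=|U_0|\ge1$.

We construct assignments indexed by a strength $\theta$, and a finite-dimensional space $\mathcal A$. The realising density will lie in $\mathcal A$ for small $\theta$ but not for large $\theta$, and yet it will be unable to leave $\mathcal A$.

*Step 1: Parity copulae.* Fix a variable $v$ occurring in $U$, and let $t_1,\dots,t_k$ be the slots of $U$ whose constraint sets contain it. Put

$$
\xi_{t_l,v}=b_l\quad(l<k),\qquad \xi_{t_k,v}=b_1\cdots b_{k-1}.
$$

The product of all $k$ functions is 1, while the product of any non-empty proper subfamily has mean zero. Define $\chi_t=\prod_{v\in K_t}\xi_{t,v}(x_v)$ and $\chi_J=\prod_{t\in J}\chi_t$. Then $\chi_U=1$, and $\chi_J$ is a product of mean-zero functions of $x_v$, one for each $v\in\partial J$. Integrating out the variables outside a set $A$ thus leaves $\chi_J$ unchanged if $\partial J\subseteq A$, and gives zero otherwise.

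Let $J\subseteq U_0$ be non-empty, and suppose that $\partial J\subseteq K_t$ for some $t\in U$. Apply Proposition 4 to $J$ if $t\notin J$, and to $U-J$ if $t\in J$. It shows that either $J=\{t\}$, or $t=m$ and $J=U_0$. In both cases, $\partial J$ contains the conditioned pair of $t$. In particular, $|\partial J|\ge2$ for every non-empty $J\subseteq U_0$.

Let $\mathcal A$ be the space of functions of $(\chi_t)_{t\in U_0}$. The $\chi_J$ with $J\subseteq U_0$ form an orthonormal basis of $\mathcal A$, and every $E_v$ maps $\mathcal A$ into itself. Consider

$$
f^{a}=\sum_{J\subseteq U_0}a_J\chi_J,\qquad a_\emptyset=1.
$$

By the above, $f^a$ has uniform univariate margins, and

$$
f^a_{K_t}=1+a_{\{t\}}\chi_t\quad(t\in U_0),\qquad f^a_{K_m}=1+a_{U_0}\chi_m, \tag{4}
$$

$$
f^a_{iS}=f^a_{jS}=f^a_S=1\quad\text{for every }(i,j|S)\in U. \tag{5}
$$

For $0\le\theta<1$, assign $c_t(u,w|\boldsymbol x_S)=1+\theta\chi_t(u,w,\boldsymbol x_S)$ to each $t\in U_0$, and independence to the other slots of $T$. These are copula densities, since the factors of $\chi_t$ in $u$ and in $w$ have mean zero. Let $\Theta$ be the set of $\theta$ for which the realisation in $\mathcal P(M)$ belongs to $\mathcal A$.

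By (4) and (5), $\theta\in\Theta$ if and only if some $a$ with $f^a>0$ satisfies

$$
a_{\{t\}}=\theta\quad(t\in U_0),\qquad
f^a_{K_t}f^a_S=f^a_{iS}f^a_{jS}\quad\big(t=(i,j|S)\in M+(T-U_0)\big). \tag{6}
$$

All functions in $\mathcal A$ are constant on the cells of a fixed dyadic grid, so (6) is a finite system of polynomial equations in $(\theta,a)$. By (P1), its positive solution $a(\theta)$ is unique when it exists.

*Step 2: $\Theta$ contains no $\theta>1-1/n$.* Under $f^{a(\theta)}$, each event $\{\chi_t=-1\}$ with $t\in U_0$ has probability $(1-\theta)/2$. Consequently,

$$
a_{U_0}=\mathrm E\prod_{t\in U_0}\chi_t\ \ge\ 1-n(1-\theta).
$$

However, the slot $m$ carries the independence copula, so $a_{U_0}=0$ by (4) and (5).

*Step 3: $\Theta$ contains all small $\theta$.* Every set $B$ with $|B|\ge2$ is covered by a slot of $T+M$. Otherwise, both $h_B$ and the constant 1 would be members of $\mathcal P(M)$ realising the independence assignment.

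Let $f$ be the realisation for $\theta$, and put $\varepsilon=\max(\theta,\|f-1\|_\infty)$. By (P2), $\varepsilon\to0$ as $\theta\to0$, and we may assume $\varepsilon\le1/2$. Let $\bar f\in\mathcal A$ be the conditional expectation of $f$ given $(\chi_t)_{t\in U_0}$ under Lebesgue measure, and put $\delta=\|f-\bar f\|_1$. Then $\|\bar f-1\|_\infty\le\varepsilon$ and $\|f_A-\bar f_A\|_1\le\delta$ for all $A$. Moreover, $\delta$ is at most twice the $L^1$ distance from $f$ to $\mathcal A$. Below, $C$ denotes constants that do not depend on $\theta$.

Fix $B$ and a slot $t=(i,j|S)$ of $T+M$ that covers it. By (1),

$$
f_{K_t}=f_{iS}+f_{jS}-f_S+Q(f)+D,\qquad Q(f)=\frac{(f_{iS}-f_S)(f_{jS}-f_S)}{f_S},
$$

where $D=0$ if $t\notin U_0$, and otherwise

$$
D=\theta\,\frac{f_{iS}f_{jS}}{f_S}\,\chi_t(F_{i|S},F_{j|S},\boldsymbol x_S).
$$

Since $\{i,j\}\subseteq B\subseteq K_t$, we have $P_Bf=P_Bf_{K_t}=P_B(Q(f)+D)$. The partial derivatives of $Q$ with respect to its three arguments are at most $C\varepsilon$ in absolute value on $[1-\varepsilon,1+\varepsilon]^3$. Thus $\|Q(f)-Q(\bar f)\|_1\le C\varepsilon\delta$, and $Q(\bar f)\in\mathcal A$.

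If $t\in U_0$, then (5), applied to $\bar f$, shows that $f_{iS}$, $f_{jS}$ and $f_S$ are within $\delta$ of 1 in $L^1$. The function

$$
\eta(\boldsymbol x_S)=\sup_{x_i}|F_{i|S}-x_i|\le\int_0^1|f_{iS}/f_S-1|\,dx_i
$$

therefore has integral at most $C\delta$. Now $\xi_{t,i}(F_{i|S})$ can differ from $\xi_{t,i}(x_i)$ only if $x_i$ is within $\eta(\boldsymbol x_S)$ of one of the finitely many jumps of $\xi_{t,i}$. This happens on a set of measure at most $C\delta$. The same holds for $j$, so $\|D-\theta\chi_t\|_1\le C\varepsilon\delta$.

Each $P_Bf$ is thus within $C\varepsilon\delta$ of $\mathcal A$. As $f=1+\sum_{|B|\ge2}P_Bf$, it follows that $\delta\le C\varepsilon\delta$. For small $\theta$, this forces $\delta=0$.

*Step 4: Continuation.* Let $\theta^*=\sup\{\theta:[0,\theta]\subseteq\Theta\}$. By Steps 2 and 3, $0<\theta^*<1$. On $[0,\theta^*)$, the function $a(\theta)$ is semialgebraic, and its coordinates are bounded by 1. A bounded semialgebraic function of one variable has a convergent one-sided Puiseux expansion (see Bochnak et al., 1998). That is, there are an integer $q\ge1$ and a function $\gamma$, real analytic around 0, such that

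$$
a(\theta^*-s^q)=\gamma(s)\quad\text{for small }s>0.
$$

Take $q$ minimal. By (P2), the densities $f^{a(\theta)}$ with $\theta<\theta^*$ have a common positive lower bound. Hence $f^{\gamma(s)}>0$ for all $s$ near 0. By analyticity, $(\theta^*-s^q,\gamma(s))$ satisfies (6) for all $s$ near 0, of either sign.

If $q$ is even, uniqueness gives $\gamma(-s)=\gamma(s)$. Then $\gamma$ is an analytic function of $s^2$, and $q$ was not minimal. If $q$ is odd, the values $s\le0$ show that $\Theta$ contains $\theta^*$ and an interval to its right, contrary to the definition of $\theta^*$. □

*Proof of Theorem 1.* Assume (a), and let $m\in M$. By Propositions 5 and 1, $T+m$ lies in a full chordal sequence. By Proposition 3, every member of $\mathcal Q(T)$ then satisfies $m$. Thus $\mathcal Q(T)\subseteq\mathcal P(M)$. Since $T$ is reducible, every assignment is realised in $\mathcal Q(T)$, and (P1) gives equality. This proves (b).

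Propositions 1 and 3 show that (b) implies (c), and Proposition 3 that (c) implies (a). The last assertion follows by applying Proposition 1 to $N$. □

**Corollary 1.** *Let $T$ be reducible. A statement $m$ holds for every $f\in\mathcal Q(T)$ if and only if $T+m$ is reducible.*

*Proof.* Sufficiency follows from Propositions 1 and 3. Conversely, write $\mathcal Q(T)=\mathcal P(N)$. If $m$ holds throughout, then $T$ parametrises $\mathcal P(N+m)$, and Proposition 5 applies. □

Take for instance $T$ consisting of $(1,3|4)$ and $(1,2|3)$. The statements $(1,4|\emptyset)$ and $(2,4|1,3)$ hold throughout $\mathcal Q(T)$. The statement $(1,4|2)$ does not, since it closes a circuit.

## 5. Graphical models

### 5.1. Regular vines and Bayesian Networks

An R-vine is a reducible list. Indeed, a slot $(i,j|S)$ at the highest level of a sublist is an edge with separator $S$ in the junction tree formed by that level, and every other constraint set of the sublist lies on one side of it. Pruning an R-vine in *any* order therefore gives a model covered by Theorem 1. The order prescribed by Hobæk Haff et al. (2016) ensures that a chordal graph describes the result. Without it, Corollary 1 still gives all statements of the non-simplified model.

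For a BN, take the variables in a topological order. Join each one first to its parents and then to its other predecessors. This is a full chordal sequence. The slots of the non-parents together express the ordered Markov property, and the remaining slots form a pair-copula BN.

### 5.2. Markov networks and chain graphs

Let $V$ be split into ordered blocks, and let $W_k$ be the union of the first $k$ of them. Let $G$ be a chain graph, with undirected edges within blocks and arrows from earlier to later blocks. Its model is defined by the statements $(i,j|W_k\setminus\{i,j\})$, where $i$ and $j$ are non-adjacent and $k$ is the least index with $i,j\in W_k$. For positive densities, this is the Lauritzen–Wermuth–Frydenberg model (Lauritzen, 1996, Section 3.2). A single block gives a Markov network.

Let $H_k$ be the undirected version of $G$ on $W_k$, with $W_{k-1}$ made complete.

**Theorem 2.** *For a chain graph model within $\mathcal P$, the following are equivalent.*

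*(i) Every $H_k$ is chordal.*

*(ii) The model is that of a BN.*

*(iii) Some list parametrises the model.*

*(iv) For some list $T$, every simplified assignment is realised by exactly one member of the model.*

*In particular, a Markov network satisfies (iii) or (iv) if and only if its graph is chordal.*

*Proof.* The implication from (i) to (ii) is classical. A chordal graph has a numbering, starting with any given complete set, in which the earlier neighbours of each vertex form a complete set. Number the blocks successively in this way, using $H_k$. For positive densities, the pairwise Markov property on $H_k$ is equivalent to each variable of block $k$ being independent of its other predecessors given its earlier neighbours (Lauritzen, 1996, Section 3.2). This gives (ii). Section 5.1 shows that (ii) implies (iii), and (iii) implies (iv).

Assume (iv), and suppose that $H_k$ has a chordless cycle $v_1,\dots,v_n$ with $n\ge4$. At most two of its vertices lie in $W_{k-1}$, and if there are two they are consecutive. We may thus assume that all its edges, except possibly $v_nv_1$, belong to $G$. Every edge $ij$ of $G$ is the conditioned pair of a slot in $T$, since otherwise $h_{\{i,j\}}$ and 1 would realise the same assignment.

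Let $c^\theta$ be the Frank copula density with parameter $\theta\ne0$. It is symmetric, continuous and positive on the closed unit square, and direct substitution gives

$$
\frac{c^\theta(u,1)\,c^\theta(0,0)}{c^\theta(u,0)\,c^\theta(0,1)}=e^{2\theta u}. \tag{7}
$$

For $\theta>0$, assign $c^\theta$ to the slots with conditioned pairs $v_lv_{l+1}$, $l<n$. If $v_nv_1$ is an edge of $G$, assign $c^{-\theta}$ to its slots. Assign independence elsewhere, and let $f$ be the realisation.

For $v$ outside the cycle, a shift of $x_v$ modulo 1 preserves both the model and the assigned pair-copulae. By uniqueness, $f$ is invariant under all these shifts, so it depends only on the variables of the cycle. If $i$ and $j$ are non-adjacent on the cycle, the Markov property makes $\log f$ the sum of a function free of $x_i$ and one free of $x_j$. Then $P_B\log f=0$ whenever $i,j\in B$. It follows that $f$ is a product of functions $\psi_{ij}(x_i,x_j)$ over the edges of the cycle.

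We claim that each assigned Frank copula $c$, in a slot $(i,j|S)$, is also the unconditional copula of $(X_i,X_j)$. This is clear if $S$ misses the cycle. Otherwise, $S$ cuts the longer arc between $i$ and $j$, and (1) gives

$$
c(F_{i|S},F_{j|S})=\psi_{ij}(x_i,x_j)\,\alpha(x_i,\boldsymbol x_S)\,\beta(x_j,\boldsymbol x_S)
$$

for positive functions $\alpha$ and $\beta$. The cross-ratios of the left-hand side in $(x_i,x_j)$ are therefore the same for almost all $\boldsymbol x_S$. By continuity, this includes those involving the boundary of the unit square. By (7), $F_{i|S}$ does not depend on $\boldsymbol x_S$, and so equals $x_i$. Likewise $F_{j|S}=x_j$, which proves the claim.

As $\theta\to\infty$, the Frank copula tends to the comonotone one. Hence,

$$
\mathrm E|X_{v_1}-X_{v_n}|\le\sum_{l<n}\mathrm E|X_{v_l}-X_{v_{l+1}}|\to0.
$$

If $v_nv_1$ is an edge of $G$, its copula tends to the countermonotone one, and the left-hand side tends to $1/2$. If not, $v_1$ and $v_n$ are the only vertices of the cycle in $W_{k-1}$. The statement for this pair then conditions only on variables outside the cycle, so the two are independent and the left-hand side is $1/3$. Both cases are contradictory. □

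### 5.3. Marginal independence graphs

Theorem 1 also covers models that are not BNs. In the model of a bidirected graph, $\boldsymbol X_A$ and $\boldsymbol X_{A'}$ are independent whenever $A$ and $A'$ are disjoint and no edge joins them (Drton and Richardson, 2008).

**Proposition 6.** *The model of a bidirected path or cycle on $d$ vertices has a parametrisation in the sense of Definition 1 if and only if $d\le4$.*

*Proof.* For $d\le3$, at most one statement is needed. For $d=4$, the path is defined by $(1,4|\emptyset)$, $(1,3|4)$, $(2,4|1)$, and the cycle by $(1,3|\emptyset)$, $(2,4|\emptyset)$. All these lists are reducible.

In general, $h_B$ belongs to the model exactly when $B$ is connected. Suppose that $T$ parametrises the model. By Theorem 1(c), the sets covered by slots of $T$ are then precisely the connected sets with at least two elements. Let $(i,j|S)\in T$ cover $V$. It also covers $\{i,j\}$ and every $\{i,j,s\}$, so $ij$ is an edge and every other vertex is adjacent to $i$ or $j$. In a path or a cycle, this requires $d\le4$. □

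## 6. Conclusions

For densities bounded away from zero and infinity, every stable pair-copula parametrisation of a conditional independence model is a pruned chordal sequence. The product form of a PCC, usually part of its definition, follows from free choice, uniqueness and stability.

The restriction met by Hobæk Haff et al. (2016) thus has two parts of different nature. The restriction to a subclass of the chordal graphs is specific to R-vines, and can be lifted at the cost of integrals in the copula arguments. Chordality itself cannot be lifted: no list of freely chosen pair-copulae, simplified or not, determines the members of a non-chordal Markov network in the sense of Theorem 2.

Some questions remain. We have not shown that (P2) can be dropped from Theorem 1, nor that simplified assignments suffice there. Both are established only for the models of Theorem 2. The necessity in Corollary 1 also concerns the non-simplified model, as a simplified submodel may satisfy further statements. Finally, reducibility is easy to test, but we give no algorithm for deciding whether an arbitrary list of statements is equivalent to a reducible one.
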